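# Identifying the Distribution of Person-Specific Directed Cyclic Graphs from a Fixed Number of Visits Using Laplace-Type Errors and Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery from longitudinal data when every individual has their own time-lagged and possibly cyclic instantaneous causal graph. Consider linear models with $L$ lags, at most $k$ parents per outcome, bounded parameters, and independent errors whose densities have a cusp, as the Laplace density does. Graphs, coefficients, intercepts, error scales, and initial values may have any joint distribution. Suppose that the error shapes, which may be unknown, are shared across individuals, and that every cycle carries an instrumental variable. We prove that $2(L+1)(k+2)+2$ follow-up visits identify this joint distribution, whatever the number of outcomes. For fixed $L\ge1$, linear growth in $k$ is necessary. Without shared shapes or instruments, the same visits determine whether a positive fraction of the population has a feedback loop. A larger fixed number of visits determines this for person-specific contractive analytic mechanisms with bounded derivatives. We also prove identification for a class of known smooth error laws when intercepts are zero.

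**Keywords:** Causal discovery, Directed cyclic graph, Instrumental variable, Random coefficients, Short panel.

## 1. Introduction

Suppose that a cohort study finds that viral load affects depression and that depression affects viral load. There may be a feedback loop within each patient. Alternatively, one effect may operate in some patients and the reverse effect in others, so that nobody has a loop. To separate these explanations, one needs the distribution of causal graphs in the population.

Most identification theory for cyclic graphs concerns a single mechanism shared by everyone. Independent non-Gaussian errors identify a linear acyclic model (Shimizu et al., 2006), and a cyclic model up to reversal of disjoint cycles (Lacerda et al., 2008). Jin et al. (2025) removed this ambiguity in longitudinal data by placing an instrumental variable on each cycle, and fitted their model with Laplace errors. Dai et al. (2026) characterized equivalence in the presence of latent variables. The review of Ni (2026) lists heterogeneous populations among the main directions for further work.

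Existing approaches to heterogeneity use long individual time series (Gates and Molenaar, 2012), let mechanisms vary with an observed covariate (Zhou et al., 2022), or assume finitely many component distributions (Saeed et al., 2020). For general mixtures, $m$ components can require $2m-1$ observations per individual (Vandermeulen and Scott, 2019). This gives no finite bound when effect sizes vary continuously.

Continuous heterogeneity has been studied in econometrics. Arellano and Bonhomme (2012) identify distributions of random coefficients from short panels with strictly exogenous regressors. Both ingredients of our problem violate strict exogeneity, and each has a known negative result. In cross-sectional simultaneous equations, the joint distribution of random coefficients is not identified (Masten, 2018). With lagged outcomes and only conditional mean restrictions on the errors, even average coefficients are generally not identified from a short panel (Chamberlain, 2022; Lee, 2025).

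In this paper, we show that non-Gaussian errors can overcome both obstacles. We let every coefficient of the autoregressive model of Jin et al. (2025) differ across individuals. A cusp in an error density creates a crease in an individual's likelihood along each structural equation. Averaging over individuals can smooth these creases out. However, creases at different visits of the same individual are aligned, and the alignment survives averaging.

Our contributions are three-fold. First, for linear models with cusped errors of shared shape and an instrument on each cycle, we identify the entire population distribution from a number of visits that depends only on the in-degree and the lag order. Second, we prove that the dependence on the in-degree has the right order, and that shared shapes cannot simply be dropped. Third, we give companion theorems for nonlinear mechanisms and for smooth errors. To our knowledge, these are the first results that identify a nonparametric distribution of person-specific cyclic dynamic models from a fixed number of visits.

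Section 2 specifies the model. Section 3 presents the identification theory, and Section 4 derives consistency of learning. Section 5 discusses limitations. Appendix A contains all proofs.

## 2. Data-Generating Model

An individual has $Q$ outcomes, a baseline $\boldsymbol Z=(\boldsymbol Y_{1-L},\dots,\boldsymbol Y_0)$, and $J$ follow-up visits generated by

$$\boldsymbol Y_j=\boldsymbol\mu+\sum_{\ell=0}^{L}\boldsymbol B_\ell\boldsymbol Y_{j-\ell}+\boldsymbol E_j,\qquad j=1,\dots,J. \tag{1}$$

The matrix $\boldsymbol B_0$ has zero diagonal, and $\boldsymbol W=\boldsymbol I-\boldsymbol B_0$ is invertible, with rows $w_1,\dots,w_Q$. The individual's graph contains $Y_{j-\ell,p}\to Y_{jq}$ when $(\boldsymbol B_\ell)_{qp}\ne0$. The individual has *feedback* if the instantaneous edges contain a directed cycle.

The *type* $\theta$ consists of the coefficients $\beta=(\boldsymbol\mu,\boldsymbol B_0,\dots,\boldsymbol B_L)$ and densities $f_{jq}$. Given $(\boldsymbol Z,\theta)$, the errors $E_{jq}$ are independent with these densities.

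**Definition 1 (Population)** *A population is a joint law of $(\boldsymbol Z,\theta)$. The prevalence of a graph is its probability under this law. Two populations are $J$-equivalent if they induce the same law of $(\boldsymbol Z,\boldsymbol Y_1,\dots,\boldsymbol Y_J)$.*

In the following assumptions, all bounds hold uniformly over the population. Only $k$ needs to be known.

**Assumption 1 (Bounded Mechanisms)** *The coefficients are bounded. In each individual's graph, every outcome has at most $k$ parents, counting both instantaneous and lagged ones.*

**Assumption 2 (Cusped Errors)** *Each density $f=f_{jq}$ is positive, continuous, and twice continuously differentiable on each of $(-\infty,0]$ and $[0,\infty)$. The functions $f,f',f''$ are bounded, and*

$$\gamma(f):=\frac{f'(0-)-f'(0+)}{f(0)}>0 .$$

**Assumption 3 (Shared Shapes)** *We have $f_{jq}(e)=\sigma_q^{-1}g_q(e/\sigma_q)$. The unknown densities $g_1,\dots,g_Q$ are common to all individuals and normalized by $g_q(0)=1$. The person-specific scales $\sigma_q$ are bounded away from zero and infinity.*

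**Assumption 4 (Instruments)** *Some lagged variables are designated as instruments, each with a known target outcome. In no individual is an instrument a parent of a current outcome other than its target. Every directed cycle of every individual contains an outcome that has one of its instruments as a parent.*

**Remark 2** *Assumption 2 covers Laplace and asymmetric Laplace errors, and a nonparametric class of other densities. Assumption 4 is the condition of Jin et al. (2025), imposed individual by individual. It holds, for example, if $L\ge1$ and $\boldsymbol B_L$ is diagonal and invertible. Time-invariant covariates and hidden confounders may influence the baseline and the whole type. Neither stability nor stationarity is required.*

The simplest case illustrates our method. Let $Y_j=\mu+E_j$ be scalar, with joint density $p(y_1,y_2)$ for two visits. For one individual, $-f''(y-\mu)$ is an ordinary function plus a positive atom at $\mu$. In the measure $\partial_1^2\partial_2^2p$, only products of two atoms charge the diagonal. The restriction to the diagonal is therefore a positively reweighted law of $\mu$. Manring and Huang (2026) also use nonsmooth points of densities as markers, to identify a single nonlinear mixing function.

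## 3. Causal Identification Theory

### 3.1 Preliminaries

Call $x_j=(y_j,\dots,y_{j-L})\in\mathbb X=\mathbb R^{Q(L+1)}$ the *window* at visit $j$. The residual of equation $q$ is the affine function

$$r_q(x_j)=\Big(\boldsymbol Wy_j-\boldsymbol\mu-\sum_{\ell\ge1}\boldsymbol B_\ell y_{j-\ell}\Big)_q .$$

If $\nu$ is the law of the type given the baseline, the conditional density of the follow-up path $y$ is

$$p(y)=\int|\det\boldsymbol W|^J\Lambda_\theta(y)\,\nu(d\theta),\qquad \Lambda_\theta(y)=\prod_{j=1}^J\prod_{q=1}^Qf_{jq}(r_q(x_j)). \tag{2}$$

The *family* $S_q$ is the set of window coordinates on which $r_q$ depends. It consists of outcome $q$ and its parents. Let $\mathcal H(\theta)$ be the unordered set of the $Q$ hyperplanes $\{r_q=0\}$. It records the equations up to order and scale, which is the equivalence class of Lacerda et al. (2008). The next lemma restates their argument and that of Jin et al. (2025).

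**Lemma 3 (Labeling)** *Suppose that two types have families satisfying $\tilde S_q=S_{\tau(q)}$ for a permutation $\tau$. If the first type has no feedback, or if both satisfy Assumption 4, then $\tau$ is the identity. In either case, $\mathcal H(\tilde\theta)=\mathcal H(\theta)$ implies $\tilde\beta=\beta$.*

**Definition 4 (Flag)** *For distinct indices $\mathbf q=(q_1,\dots,q_i)$, the flag $\varphi(\theta,\mathbf q)$ is the chain of affine subspaces $F_1\supset\dots\supset F_i$, where $F_a=\{r_{q_1}=\dots=r_{q_a}=0\}$. It is complete if $i=Q$.*

The last member $F_Q$ of a complete flag expresses the noise-free current visit as a function of the lags. It therefore determines the reduced-form residual $\eta(x)=\boldsymbol W^{-1}(r_1(x),\dots,r_Q(x))^\top$.

Put $K=k+2$. An affine function on $\mathbb X$ is *sparse* if it depends on at most $k+1$ coordinates. Sparse functions form a finite union of linear spaces of dimension at most $K$. Under Assumption 1, every $r_q$ is sparse.

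### 3.2 Main Results

**Theorem 5 (Causal Identification)** *Let $J\ge2(L+1)(k+2)+2$. Consider two $J$-equivalent populations satisfying Assumptions 1–2.*

*(i) Their laws of $\mathcal H(\theta)$ have the same null sets. In particular, feedback has positive prevalence in both or in neither. If both satisfy Assumption 4, the same graphs have positive prevalence in both.*

*(ii) If both satisfy Assumptions 3–4, they have the same shapes $g_1,\dots,g_Q$ and the same joint law of $(\boldsymbol Z,\beta,\sigma_1,\dots,\sigma_Q)$.*

Part (ii) identifies the prevalence of every graph and the distribution of effect sizes within each graph. It also identifies how both vary with the baseline.

**Remark 6** *The bound does not depend on $Q$, on the strength of the effects, or on the form of the population law. That law may be discrete, continuous, or singular, and no faithfulness or genericity condition is imposed on it. With one lag and at most eight parents, the theorem requires 43 visits including the baseline.*

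**Remark 7** *In part (i), the error densities may differ across individuals and visits. Even then, a mixture of acyclic models cannot imitate a population in which some individuals have feedback.*

We now outline the proof. We move $K$ separated visits along parallel lines and differentiate (2) twice in each displacement. This produces a signed measure, whose atoms for a given individual record where the lines cross that individual's hyperplanes. The following lemma recognizes when all $K$ crossings come from one equation.

**Lemma 8 (General Position)** *Let $F\subseteq\mathbb X$ be an affine subspace and $d\ne0$ a direction parallel to it. Call a hyperplane of $F$ admissible if it is cut out by a sparse function and is not parallel to $d$. Fix distinct admissible hyperplanes $H_1,\dots,H_m$. For $z_1,\dots,z_K\in F$, put*

$$\mathcal S=\{s\in\mathbb R^K:\text{ the points }z_b+s_bd\text{ lie on one admissible hyperplane}\}.$$

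*For almost every $(z_1,\dots,z_K)$, the following hold.*

*(i) Every line parallel to a coordinate axis meets $\mathcal S$ in a finite set.*

*(ii) If $z_b+s_bd\in H_{p_b}$ for all $b$, then $s\in\mathcal S$ if and only if $p_1=\dots=p_K$. In that case $H_{p_1}$ is the only admissible hyperplane through the points.*

Restricting the measure to $\mathcal S$ thus lets us condition on one structural equation. We then repeat the operation inside its hyperplane, using the same visits. Reusing visits is what makes the bound independent of $Q$. After $Q$ steps we have conditioned on a complete flag.

**Proposition 9 (Conditioning on a Flag)** *Fix a baseline and let $T=K(2L+1)\le J$. Let $\rho,\tilde\rho$ be finite measures on types satisfying Assumptions 1–2, with $\int\Lambda_\theta(y)\,d(\rho-\tilde\rho)=0$ for all $y$. Then there is a bounded, strictly positive function $c$ such that*

$$\int\sum_{\mathbf q}1_D(\varphi(\theta,\mathbf q))\,c(\theta,\mathbf q)\prod_{j>T}\prod_qf_{jq}(w_q\cdot\eta_j)\,d(\rho-\tilde\rho)=0 \tag{3}$$

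*for all Borel sets $D$ of complete flags and all $\eta_{T+1},\dots,\eta_J\in\mathbb R^Q$. The sum runs over all orderings of the outcomes. The same $c$ serves for every other such pair of measures that is absolutely continuous with respect to $\rho+\tilde\rho$.*

A flag determines each equation only modulo the preceding ones. We therefore use $K$ further visits to condition on a second flag. When the two flags list the equations in opposite orders, they determine every equation separately. This gives part (i). The final two visits identify the shapes and scales, which lets us remove the weights and gives part (ii).

The next proposition shows what cannot be improved.

**Proposition 10 (Limits of Identification)**

*(i) Let $L\ge1$, $Q\ge k\ge2$, and $J\le k-1$. There are two $J$-equivalent populations with Laplace errors, satisfying Assumptions 1–4 with own first lags as instruments, such that some graph has positive prevalence in one and zero prevalence in the other.*

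*(ii) For every $J$, there are two $J$-equivalent populations with $Q=2$ and $k=1$ that satisfy Assumptions 1, 2, and 4 but have different graph prevalences.*

### 3.3 Nonlinear Mechanisms and Smooth Errors

The existence of feedback remains identified when mechanisms range over an infinite-dimensional class. Replace (1) by

$$Y_{jq}=h_q(\boldsymbol Y_j,\dots,\boldsymbol Y_{j-L})+E_{jq}, \tag{4}$$

where the person-specific function $h_q$ does not depend on $Y_{jq}$. The parents of outcome $q$ are the coordinates on which $h_q$ depends.

**Theorem 11 (Nonlinear Mechanisms)** *Suppose that the $h_q$ are real analytic on $\mathbb X$, with uniformly bounded derivatives of orders one to three, and that $\sum_p|\partial h_q/\partial y_{jp}|\le\lambda<1$ everywhere. Suppose that Assumption 2 holds and*

$$J\ge2Q\{Q(L+1)+1\}(2L+1).$$

*Then any two such $J$-equivalent populations agree on whether feedback has positive prevalence. Under Assumption 4, they agree on which graphs have positive prevalence.*

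In the linear model, a different argument replaces the cusp by a sign condition on Taylor coefficients. Let $g$ be an even, positive, bounded, continuous density such that, near zero,

$$\log g(e)=\log g(0)+\sum_{n\ge1}(-1)^n\alpha_ne^{2n},\qquad\text{with every }\alpha_n>0. \tag{5}$$

Every Student-$t$ density satisfies (5), by the series for $\log(1+e^2)$. The logistic and hyperbolic secant densities satisfy it by the product formula for $\cosh$.

**Theorem 12 (Smooth Errors)** *Fix $g$ as in (5). In model (1), let $\boldsymbol\mu=0$ and $f_{jq}(e)=\sigma_q^{-1}g(e/\sigma_q)$, with bounded coefficients and with scales bounded away from zero and infinity. If $J\ge L+Q(2L+1)$, any two such $J$-equivalent populations have the same law of $(\boldsymbol Z,\mathcal H(\theta))$. Under Assumption 4 they are equal. For $L=0$ and $Q\ge2$, the first conclusion fails at $J=Q-1$, so its threshold is exactly $Q$ visits.*

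## 4. Bayesian Structural Learning

Theorem 5 justifies a hierarchical analysis in which the unknown parameter is the population itself. One possible prior is a Dirichlet process whose base measure has spike-and-slab coefficients. Consistency then requires only more individuals, with the number of visits held fixed.

**Corollary 13** *Fix the shapes $g_q$ and a compact set $\mathcal K$ of triples $(\boldsymbol Z,\beta,\sigma)$ satisfying Assumptions 1–4, on which nonzero entries of the $\boldsymbol B_\ell$ are bounded away from zero. Observe $N$ independent individuals from a population on $\mathcal K$, with $J$ as in Theorem 5, and let $N\to\infty$.*

*(i) For any prior on such populations, the posterior distribution of the graph prevalences is consistent at prior-almost every population.*

*(ii) Estimate the population by minimizing, over populations on $\mathcal K$, the bounded-Lipschitz distance between the implied and empirical laws of the records. The estimated prevalences are strongly consistent at every population on $\mathcal K$.*

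## 5. Conclusion

A fixed number of visits can determine the distribution of person-specific cyclic graphs, although it does not in general determine the graph of any one person. For bounded linear models with cusped errors of shared shape, instruments on cycles, and a fixed positive lag order, the number of visits needed in the worst case is proportional to the in-degree.

The results have limitations. The errors must be independent given the type, so additive time-varying confounders are not covered. Unlike the homogeneous theory, ours does not apply to every non-Gaussian error law, and the case of smooth errors with person-specific intercepts remains open. For large $k$, the upper and lower bounds on visits differ by a factor of about $2(L+1)$. We prove no convergence rates and report no experiments. The proof uses high-order derivatives, so accurate estimation may require many individuals.

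## Appendix A. Technical Proofs

Function spaces carry the Borel $\sigma$-field of locally uniform convergence. Given two $J$-equivalent populations, we discard surplus visits and fix a baseline at which their conditional laws agree, as they do almost surely. Write $\nu,\tilde\nu$ for the conditional laws of the type. The two path densities are continuous by dominated convergence, so they agree everywhere.

We use the following *substitution principle*. Let $G(\theta,y)$ be bounded, measurable, and continuous in a Euclidean variable $y$. Suppose that, for a statistic $t$ and a finite signed measure $\omega$,

$$\int1_D(t(\theta))\,G(\theta,y)\,d\omega=0\quad\text{for all }D\text{ and }y.$$

Then $y$ may be replaced by any Borel function of $t(\theta)$. For countably valued functions, partition $D$. The general case follows by approximation and dominated convergence.

### A.1 Proof of Theorem 5

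**Proof** Apply Proposition 9 to $\rho=|\det\boldsymbol W|^J\nu$ and $\tilde\rho=|\det\boldsymbol W|^J\tilde\nu$. There remain $J-T=K+2$ visits. For each $D$, define

$$\rho_D(d\theta)=\sum_{\mathbf q}1_D(\varphi(\theta,\mathbf q))\,c(\theta,\mathbf q)\,\rho(d\theta),$$

and define $\tilde\rho_D$ likewise. By (3), these measures satisfy the hypothesis of Proposition 9 for the lag-free model $\boldsymbol W\eta_j=\boldsymbol E_j$, $j>T$. Applying the proposition again gives a weight $c'$ that does not depend on $D$, and

$$\int\sum_{\mathbf q,\mathbf q'}1_A(\varphi,\varphi')\,c(\theta,\mathbf q)\,c'(\theta,\mathbf q')\prod_{j=J-1}^J\prod_qf_{jq}(w_q\cdot\eta_j)\,d(\rho-\tilde\rho)=0 .$$

Here $\varphi'$ is the lag-free flag with ordering $\mathbf q'$. The identity holds for rectangles $A=D\times D'$, and hence for all Borel sets $A$.

The flags determine the spaces $R_i=\operatorname{span}(w_{q_1},\dots,w_{q_i})$ and $R_i'=\operatorname{span}(w_{q'_1},\dots,w_{q'_i})$. Since the rows of $\boldsymbol W$ are independent, $R_i\cap R'_{Q-i}=\{0\}$ holds for every $i$ exactly when $\mathbf q'$ is the reverse of $\mathbf q$. On this event, $R_i\cap R'_{Q-i+1}$ is the line through $w_{q_i}$. The first flag also determines $\eta$, and $r_q(x)=w_q\cdot\eta(x)$. Thus $\mathcal H(\theta)$ is a Borel function of the two flags on this event. Restricting $A$ to the event yields a bounded function $\bar c>0$ such that, for all Borel $D$,

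$$\int1_D(\mathcal H(\theta))\,\bar c(\theta)\prod_{j=J-1}^J\prod_qf_{jq}(w_q\cdot\eta_j)\,d(\nu-\tilde\nu)=0 . \tag{6}$$

(i) All factors in (6) other than the indicator are strictly positive. The conditional laws of $\mathcal H$ therefore have the same null sets. The baseline law is common, so the same holds unconditionally. By Lemma 3, $\mathcal H$ determines whether there is feedback, and under Assumption 4 it determines $\beta$. These correspondences are measurable, because injective Borel maps between standard Borel spaces have Borel images and Borel inverses.

(ii) We may now replace $\mathcal H$ by $\beta$ in (6) and substitute $\eta_j=\boldsymbol W^{-1}e_j$. This gives

$$\int1_D(\beta)\,\bar c(\theta)\prod_{j=J-1}^J\prod_qf_{jq}(e_{jq})\,d(\nu-\tilde\nu)=0 . \tag{7}$$

We first identify the shapes, by the repeated-measurement argument of Kotlarski (1967). Fix $q$. For $-1<z\le0$, put

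$$m_\pm(z)=\int_0^\infty e^zg_q(\pm e)\,de,\qquad m=m_++m_-,$$

where $e^z$ denotes the $z$th power of the integration variable. These quantities are finite and positive. For real $z$, put $\Gamma(z)=\int\bar c\,\sigma_q^z\,d\nu$.

Take $D$ to be the whole space in (7), and integrate out the other outcomes. Integrating against powers of the two remaining variables gives

$$m_\pm(z)\,m(z')\,\Gamma(z+z')=\tilde m_\pm(z)\,\tilde m(z')\,\tilde\Gamma(z+z').$$

The continuous function $h=m/\tilde m$ has $h(0)=1$, and $h(z)h(z')$ depends only on $z+z'$. Hence $h(z)=\kappa^z$ for some $\kappa>0$. Setting $z'=0$ gives $m_\pm(z)=\kappa^z\tilde m_\pm(z)$. Uniqueness of Mellin transforms yields $g_q(e)=\kappa^{-1}\tilde g_q(e/\kappa)$. The normalization at zero forces $\kappa=1$.

In both populations, the type is therefore the same function of $(\beta,\sigma)$. Integrating out $e_{J-1}$ in (7) and taking Mellin transforms in $e_J$ gives

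$$\int1_D(\beta)\,\bar c\prod_q\sigma_q^{z_q}\,d(\nu-\tilde\nu)=0,\qquad z\in(-1,0)^Q .$$

Hence $\bar c\,\nu=\bar c\,\tilde\nu$. Since $\bar c>0$, we have $\nu=\tilde\nu$ for almost every baseline. ∎

### A.2 Proof of Lemma 3

**Proof** The current outcome $q$ belongs to $\tilde S_q=S_{\tau(q)}$. If $\tau(q)\ne q$, the first graph therefore contains $q\to\tau(q)$. Every nontrivial orbit of $\tau$ is thus a directed cycle, which settles the case without feedback.

Under Assumption 4, such a cycle contains an outcome $\tau(q)$ whose family includes one of its instruments. That instrument lies in $\tilde S_q$ although its target is not $q$, a contradiction.

Finally, equal hyperplanes have proportional equations. When $\tau$ is the identity, the unit coefficient of $y_{jq}$ fixes each constant of proportionality. ∎

### A.3 Proof of Lemma 8

**Proof** Draw the $z_b$ independently from a positive density on $F$. We use one observation repeatedly. Requiring a linear space of affine functions to vanish at an independent random point, drawn from a density on an affine subspace, almost surely lowers its dimension unless all its members vanish on that subspace.

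Let $U$ be the restriction to $F$ of one of the finitely many spaces of sparse functions. Then $\dim U\le K$. We may assume that some member of $U$ has nonzero slope along $d$.

(i) The points of $\mathcal S$ arising from $U$ have the form $s_b=-g(z_b)$, where $g\in U$ has slope one along $d$. Suppose that two such points agree in $K-1$ coordinates. The difference of their functions vanishes at $K-1$ of the $z_b$. It also lies in the subspace of slope zero, whose dimension is at most $K-1$. By the observation, the difference is zero. Each $U$ thus contributes at most one point to each line.

(ii) For a fixed choice of $p_1,\dots,p_K$, the points $\zeta_b=z_b+s_bd$ are independent, with densities on the $H_{p_b}$. The affine functions on $F$ that vanish on a given hyperplane form a one-dimensional space. So the members of $U$ vanishing at $\zeta_1,\dots,\zeta_{K-1}$ form a space of dimension at most one.

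Almost surely, a nonzero member of this space vanishes at $\zeta_K$ only if its zero set is $H_{p_K}$. Almost surely, that hyperplane does not contain $\zeta_b$ when $p_b\ne p_K$. Conversely, if all indices agree, then $H_{p_1}$ is admissible and contains every point. ∎

### A.4 Proof of Proposition 9

**Proof** *Step 1: Setup.* Divide the first $T$ visits into $K$ blocks of length $2L+1$. Call the middle visit $t_b$ of block $b$ its *probe*, and the last $L$ visits its *buffer*. Every window containing a probe lies within that probe's block.

Choose a basis $u_1,\dots,u_Q$ of $\mathbb R^Q$ such that, for $(\rho+\tilde\rho)$-almost every type,

$$\Delta(\mathbf q):=\det(w_{q_a}\cdot u_{a'})_{a,a'\le i}\ne0$$

for all tuples of distinct indices of every length $i$. For each type, almost every basis has this property. Fubini's theorem therefore provides such a basis. We regard the $u_a$ as directions in $\mathbb X$ that move only the current visit.

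Let $F$ be the last member of $\varphi(\theta,\mathbf q)$, and let $\pi_F$ be the projection onto $F$ along $\operatorname{span}(u_1,\dots,u_i)$. For a path $y$, let $y^F$ be obtained by replacing each window $x_{t_b}$ with $z_b=\pi_Fx_{t_b}$. This changes only the probes. Put

$$a(\theta,\mathbf q)=|\Delta(\mathbf q)|^K\prod_{b=1}^K\prod_{q\in\mathbf q}\gamma(f_{t_bq}).$$

We prove by induction on $i$ that, for all $y$ and all Borel sets $D$ of flags of length $i$,

$$\int\sum_{|\mathbf q|=i}1_D(\varphi(\theta,\mathbf q))\,a(\theta,\mathbf q)\,\Lambda_\theta(y^F)\,d(\rho-\tilde\rho)=0 . \tag{8}$$

The integrand is bounded, because each $\gamma(f_{t_bq})$ is multiplied by the factor $f_{t_bq}(0)$ of $\Lambda_\theta(y^F)$. For $i=0$, take $F=\mathbb X$ and $a=1$. Then (8) is the hypothesis.

*Step 2: Differentiation.* Assume (8) for some $i<Q$. Let $d$ be the image of $u_{i+1}$ under the linear part of $\pi_F$. It depends only on $F$. By the Schur complement formula,

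$$w_p\cdot d=\Delta(\mathbf q,p)/\Delta(\mathbf q)\ne0\qquad(p\notin\mathbf q).$$

Add $s_bu_{i+1}$ to probe $b$ of $y$. The projected windows become $z_b+s_bd$. No window contains two probes, so the likelihood factorizes as $C\prod_bh_b(s_b)$. Here $h_b$ collects the factors at visits $t_b,\dots,t_b+L$, and $C$ does not depend on $s$.

Each factor of $h_b$ is a density $f$ composed with an affine function. If that function has slope $v\ne0$ and root $s^*$, the factor contributes the atom

$$|v|\,\gamma(f)\,h_b(s^*)\,\delta_{s^*}$$

to the distributional derivative $-h_b''$. Contributions at coincident roots add. The rest of $-h_b''$ is absolutely continuous. Define the signed measure

$$M_{\theta,\mathbf q}=a(\theta,\mathbf q)\,C\bigotimes_{b=1}^K(-h_b'').$$

When $|d|\le n$, its variation on any given compact set is bounded uniformly in $\theta$, by Assumptions 1–2. Integrate (8) against $\prod_b(-\partial_b^2)\psi(s)$, for smooth compactly supported $\psi$. It follows that

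$$\int\sum_{\mathbf q}\delta_{\varphi(\theta,\mathbf q)}\otimes M_{\theta,\mathbf q}\,d(\rho-\tilde\rho)=0 \tag{9}$$

as a measure on the pairs $(\varphi,s)$ with $|d|\le n$ and $|s|\le n$, for every $n$.

*Step 3: Restriction.* Fix $\theta$ and $\mathbf q$. The hyperplanes $H_p=F\cap\{r_p=0\}$, $p\notin\mathbf q$, are admissible. They are distinct because $\boldsymbol W$ is invertible. So Lemma 8 applies for almost every $y$. Expand the product defining $M_{\theta,\mathbf q}$ and restrict it to $\mathcal S$. There are three kinds of terms.

- A term with an absolutely continuous factor has zero variation on $\mathcal S$, by Lemma 8(i) and Fubini's theorem.
- Consider a product of atoms, one of which comes from a residual $r_q(x_{t_b+\ell})$ with $\ell\ge1$. That atom's location is a nonconstant affine function of buffer $b$, since the residual has coefficient one on $y_{t_b+\ell,q}$. Neither $\mathcal S$ nor the other locations depend on this buffer. By Lemma 8(i), the product misses $\mathcal S$ for almost every $y$.
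- In the remaining products, every atom comes from a residual at a probe. By Lemma 8(ii), such a product lies in $\mathcal S$ exactly when all its atoms come from the same equation $p$.

For a product of the last kind, with location $s(p)$, we have $z_b+s_b(p)d=\pi_{H_p}x_{t_b}$. Indeed, this point lies in $H_p$ and differs from $x_{t_b}$ by an element of $\operatorname{span}(u_1,\dots,u_{i+1})$. Using the formula for $w_p\cdot d$, we obtain

$$M_{\theta,\mathbf q}\big|_{\mathcal S}=\sum_{p\notin\mathbf q}a(\theta,(\mathbf q,p))\,\Lambda_\theta(y^{H_p})\,\delta_{s(p)} . \tag{10}$$

By Fubini's theorem, for almost every $y$, (10) holds for $(\rho+\tilde\rho)$-almost every type and all $\mathbf q$.

For fixed $y$, the condition $s\in\mathcal S$ involves only $(F,s)$. So does the admissible hyperplane through the $K$ points, wherever it is unique. Both are semialgebraic, and hence Borel. We may therefore restrict (9) to $\mathcal S$ and push it forward by appending that hyperplane to the flag. The measures in (10) are positive, so monotone convergence, applied to $\rho$ and $\tilde\rho$ separately, removes the truncation. This proves (8) for $i+1$ and almost every $y$. Continuity extends it to every $y$.

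*Step 4: The remaining visits.* Take $i=Q$ and set the first $T$ visits of $y$ to zero. Choose the later visits recursively so that $\eta(x_j)=\eta_j$ along $y^F$. This choice depends only on $F$, so the substitution principle permits it. We obtain (3), with $c$ equal to $a$ times the likelihood factors of the first $T$ visits. This function is positive and bounded. It depends on the measures only through the chosen basis, which proves the last assertion. ∎

### A.5 Proof of Proposition 10

**Proof** (i) Take a zero baseline and $Q=k$. Further outcomes can be added as independent noise. For a matrix $\boldsymbol M$ near $\boldsymbol I$, consider

$$\boldsymbol M\boldsymbol Y_j=\tfrac12\boldsymbol Y_{j-1}+\boldsymbol X_j,$$

where the $X_{jq}$ are independent Laplace variables. Dividing row $q$ by $M_{qq}$ gives a model satisfying Assumptions 1–4.

For a fixed path, the likelihood is $(\det\boldsymbol M)^Jh(\boldsymbol M)$, where $h$ is continuous and depends only on $\boldsymbol My_1,\dots,\boldsymbol My_J$. Since $J<Q$, some $v\ne0$ is orthogonal to all the $y_j$. Hence $h$ is invariant under adding a multiple of $v^\top$ to any row. Every mollification $h_\epsilon$ therefore satisfies

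$$\sum_pv_p\,\partial h_\epsilon/\partial M_{qp}=0\quad\text{for all }q .$$

Cayley's operator $\Omega=\det(\partial/\partial M_{qp})$ then annihilates $h_\epsilon$, by Cramer's rule.

Let $\psi\ge0$ be a smooth bump, supported near $\boldsymbol I$ and positive at $\boldsymbol I$. With indices taken modulo $Q$, put

$$\omega=(\det\boldsymbol M)^{-J}\,\Omega\Big[\psi(\boldsymbol M)\prod_q1\{M_{q,q+1}>0\}\Big].$$

Each term of $\Omega$ differentiates each entry at most once, so $\omega$ is a finite signed measure. Integrating by parts and letting $\epsilon\to0$ shows that $\omega$ integrates the likelihood to zero at every path. Integrating over paths shows that its total mass is zero. Its normalized positive and negative parts are thus $J$-equivalent, provided $\omega\ne0$.

On the set $\{M_{q,q+1}=0\text{ for all }q\}$, only the term that differentiates all $Q$ indicators contributes. There $\omega$ equals $\pm(\det\boldsymbol M)^{-J}\psi$ times Lebesgue measure in the other entries. So $\omega\ne0$, and exactly one of its parts charges this set. The graph whose only missing instantaneous edges are the $q+1\to q$ has the required property.

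(ii) Set all intercepts and lag coefficients to zero. Let $X_1,X_2$ be independent, with density $1-t$ times the standard normal density plus $t$ times a Laplace density. Let $\theta_1(t)$ be the model

$$Y_1=X_1,\qquad Y_2=\tfrac12Y_1+\tfrac{\sqrt3}2X_2 ,$$

and let $\theta_2(t)$ exchange the two outcomes. For $0<t\le1$, both satisfy the stated assumptions. Their path densities are polynomials in $t$ of degree at most $2J$, and they coincide at $t=0$.

Choose distinct $t_0,\dots,t_{2J}\in(0,1]$, and let $\lambda_i$ be the Lagrange weights for extrapolation to zero. Then $\sum_i\lambda_i=1$, and

$$\omega=\sum_i\lambda_i\big(\delta_{\theta_1(t_i)}-\delta_{\theta_2(t_i)}\big)$$

integrates the likelihood to zero. Its normalized positive and negative parts are $J$-equivalent. Their prevalences of $Y_1\to Y_2$ differ by $1/\sum_i|\lambda_i|$. ∎

### A.6 Proof of Theorem 11

**Proof** Write $r_q(x_j)=y_{jq}-h_q(x_j)$ and $H_q=\{r_q=0\}$. By the contraction condition, (4) has a unique solution. The likelihood is $\Lambda_\theta$ times one positive Jacobian factor per window. These factors and their first two derivatives are bounded.

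Let $u\in\mathbb X$ add one to every current outcome. Each $r_q$ has slope at least $1-\lambda$ along $u$. Hence each line $\xi+su$ meets $H_q$ at exactly one parameter value $s_q(\xi)$.

Put $n=Q(L+1)$, $\xi^0=\xi$, and $\xi^c=\xi+\epsilon_c\mathbf e_c$ for $c=1,\dots,n$, where $\mathbf e_c$ is a coordinate vector. Let $T_c=\{s_1(\xi^c),\dots,s_Q(\xi^c)\}$. We claim that, for each type and almost every $(\xi,\epsilon)$, each $T_c$ has $Q$ elements and

$$s_q(\xi)\in T_c\iff c\notin S_q . \tag{11}$$

The first assertion holds because $H_p\cap H_q$ has codimension two for $p\ne q$. In (11), the implication from right to left is immediate. Conversely, suppose that $r_p(\zeta+\epsilon_c\mathbf e_c)=0$ for a set of $(\zeta,\epsilon_c)$ of positive measure in $H_q\times\mathbb R$. This manifold is connected and analytic, so the identity holds everywhere on it. Setting $\epsilon_c=0$ gives $p=q$. Then $H_q$ is invariant along $\mathbf e_c$, which means $c\notin S_q$.

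Use $2Q(n+1)$ blocks as in Appendix A.4. For each $c=0,\dots,n$, give $2Q$ of them the probe windows $\xi^c+s_bu$, and group these blocks in pairs. Apply $\prod_b(-\partial_b^2)$ to the likelihood. We again obtain a product of signed measures, each consisting of a bounded density and countably many positive atoms. The total mass of the atoms on a bounded interval is uniformly bounded, because the first derivative and the absolutely continuous part of the second derivative are bounded. Thus the two populations give the same mixed measure.

Restrict this measure to the set where paired displacements are equal, and where the $Q$ values belonging to each $c$ are distinct. Terms with an absolutely continuous factor vanish. For almost every choice of buffers, no residual after a probe vanishes at an atom of the partner block. This is because those atoms are countable and do not depend on the block's own buffer, whereas the residual has slope one in a coordinate of that buffer.

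What remains for each type is a nonzero positive measure on the enumerations of $T_0,\dots,T_n$. By (11), these sets determine the multiset of families.

By Fubini's theorem, we can choose $(\xi,\epsilon)$ and the buffers so that all of this holds for $(\nu+\tilde\nu)$-almost every type. Pushing the restricted measure forward shows that the same multisets of families have positive probability in both populations. Lemma 3, whose first assertion involves only families, completes the proof. ∎

### A.7 Proof of Theorem 12

**Proof** Write $r_q(x_j)/\sigma_q=\sum_\ell v_{q\ell}\cdot y_{j-\ell}$. Regard $v_q=(v_{q0},\dots,v_{qL})$ as a sequence on $\mathbb Z$, extended by zero, and let $S$ be the shift. Let $V$ denote $(v_1,\dots,v_Q)$ up to order and signs. In both populations, $V$ lies in a compact set $\mathcal V$ on which every $v_{q0}$ is nonzero. Fix a ball $\mathcal B$, centered at zero in $\mathbb X$, containing all rows of members of $\mathcal V$.

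For $V'\in\mathcal V$ and a small real $z$, form the following path. It begins with $L$ zero visits. Then, for each $p$, it runs through $zv'_{pL},\dots,zv'_{p0}$, followed by $L$ zeros. By (5), its likelihood is

$$c(V)\exp\Big\{\sum_{n\ge1}\alpha_n(-z^2)^n\sum_{q,p}\sum_{t=-L}^L\langle S^tv_q,v_p'\rangle^{2n}\Big\},$$

where $c$ is positive, bounded, and independent of $(z,V')$. Let $\omega$ be the image of $c\,(\nu-\tilde\nu)$ on $\mathcal V$. The exponential integrates to zero against $\omega$ for small real $z$. By analyticity, it does so at $z=\mathrm i\epsilon$ for a small $\epsilon>0$ that does not depend on $V'$. Thus

$$\int\exp\Big\{\sum_{q,p}\kappa(v_q,v'_p)\Big\}\,\omega(dV)=0,\qquad \kappa(v,u)=\sum_n\alpha_n\epsilon^{2n}\sum_t\langle S^tv,u\rangle^{2n}. \tag{12}$$

The kernel $\kappa$ is positive semidefinite on $\mathcal B$. To see this, let $U=S^{\otimes2n}$ and let $G$ be a finite linear combination of tensors $v^{\otimes2n}$. Then

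$$\sum_t\langle U^tG,G\rangle=\lim_{N\to\infty}N^{-1}\Big\|\sum_{t=1}^NU^tG\Big\|^2\ge0 .$$

So $\kappa(v,u)=\langle\Psi(v),\Psi(u)\rangle$ for a continuous map $\Psi$ into a Hilbert space. Put $\Phi(V)=\sum_q\Psi(v_q)$. We now follow the usual argument for universality of exponential kernels (Christmann and Steinwart, 2010). Integrating (12) against $\omega(dV')$ gives

$$\sum_{m\ge0}\frac1{m!}\Big\|\int\Phi(V)^{\otimes m}\,\omega(dV)\Big\|^2=0 .$$

Hence $\omega$ annihilates the algebra generated by the constants and the functions $V\mapsto\sum_q\kappa(v_q,u)$, $u\in\mathcal B$.

These functions separate points of $\mathcal V$. Suppose that they agree at $V$ and $\tilde V$. Comparing homogeneous parts in $u$ and using Newton's identities shows that the polynomial

$$\prod_{q}\prod_{t=-L}^{L}\big(X^2-\langle S^tv_q,u\rangle^2\big)$$

in $(X,u)$ is the same for both. By unique factorization, the shifted rows, truncated to positions $0,\dots,L$, agree up to order and sign.

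Among all rows of $V$ and $\tilde V$, choose one whose last nonzero position $m$ is largest. It is nonzero at positions $0$ and $m$. Up to sign, it equals a truncated shift of a row of the other collection, whose support lies in $[0,m]$. The shift must therefore be zero, and the two rows agree up to sign. Remove both, together with their shifts, and repeat. This gives $V=\tilde V$.

The Stone–Weierstrass theorem now gives $\omega=0$. Dividing by $c$ identifies the conditional law of $V$, and hence that of $\mathcal H$. Under Assumption 4, Lemma 3 recovers $(\beta,\sigma)$ from $V$.

For the lower bound, use the construction in Appendix A.5(i) with error density $g$ and without the lag term. Near $\boldsymbol I$, the set $\mathcal H$ determines $\boldsymbol M$ up to row scaling. The two resulting populations therefore have different laws of $\mathcal H$. ∎

### A.8 Proof of Corollary 13

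**Proof** Populations on $\mathcal K$ form a compact metrizable space under weak convergence. A record is a continuous function of $(\boldsymbol Z,\beta,\sigma)$ and the standardized errors. The map from populations to laws of records is therefore continuous. It is injective by Theorem 5, and hence a homeomorphism onto its image. Each prevalence is a continuous functional, because the graph is locally constant on $\mathcal K$.

The empirical law converges almost surely to the true law in bounded-Lipschitz distance. So does the law implied by the minimizer, which proves (ii).

Doob's theorem states that, for an identifiable measurable model with standard Borel parameter and sample spaces, the posterior from independent, identically distributed observations is consistent at prior-almost every parameter (Ghosal and van der Vaart, 2017, Chapter 6). This proves (i). ∎
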